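\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\DeclareMathOperator{\tr}{tr}

\title{SHANG-LS: Stochastic Acceleration beyond the Condition Number under Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under multiplicative gradient noise of level $\sigma$, the SHANG++ method of Yu, Chen and Feng contracts by $1-1/(\rho\sqrt{L/\mu})$ per gradient sample, where $\rho=1+\sigma^2$. We couple its iteration with a least-squares model of the gradient, fitted to the same samples. In the resulting complexity bounds, for both convex and strongly convex objectives, $L$ is replaced by the smoothness $\ell\le L-\mu$ that remains after an unknown quadratic is removed. The price is an absolute constant, logarithmic factors, and an additive term nearly linear in the dimension. A safeguarded variant keeps the SHANG++ factor almost surely on every smooth strongly convex function. If the objective is twice differentiable at its minimizer, this variant attains any prescribed factor above $1-1/\rho$, whatever the condition number. A lower bound shows that no smaller factor is possible in all dimensions.

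\medskip\noindent
\textit{Keywords:} stochastic gradient methods, acceleration, multiplicative noise, recursive least squares, oracle complexity
\end{abstract}

\section{Introduction}

Many learning problems take the form $\min_{x\in\R^d}f(x)$ with a smooth convex $f$ whose gradient is available only through random estimates. At step $k$ a method selects a point $x_k$ and receives a vector $g_k$. Write $\cF_k$ for everything known before $g_k$ is drawn, and $\E_k=\E[\,\cdot\mid\cF_k]$. For coordinate sampling, unbiased compression and some interpolating models, the error in $g_k$ is proportional to the gradient.

\begin{definition}[Multiplicative noise scaling (MNS)]
The samples satisfy MNS with level $\sigma>0$ if, for every $k$,
\begin{equation}\label{mns}
\E_k[g_k]=\nabla f(x_k),\qquad \E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2\|\nabla f(x_k)\|^2 .
\end{equation}
\end{definition}

We assume \eqref{mns} throughout and put $\rho=1+\sigma^2$ and $\theta=1-1/\rho$.

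Acceleration under MNS was proved by Vaswani, Bach and Schmidt~\cite{VBS}, and later for AGNES~\cite{GSW} and SNAG~\cite{Her}. Yu, Chen and Feng~\cite{YCF} derived SHANG++ from the Hessian-driven Nesterov accelerated gradient (HNAG) flow of Chen and Luo~\cite{CL}. Let $f$ be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. By \cite[Theorem~2.2 and Lemma~2.1]{YCF}, $k$ steps of SHANG++ from $x_0=v_0$, using $k+1$ samples, produce points $x_k^+$ and $v_k$ with
\begin{equation}\label{source}
\E\Big[f(x_k^+)-\fs+\frac\mu2\|v_k-\xs\|^2\Big]\le q_0^k\,L\|x_0-\xs\|^2,
\qquad q_0=1-\frac1{\rho\sqrt\kappa}.
\end{equation}
For $\mu=0$ their bound is $O(\rho^2L\|x_0-\xs\|^2/k^2)$.

Without noise, the exponent in \eqref{source} can be doubled~\cite{CX}. With noise, a better dependence on $\rho$ has been obtained under mean-squared smoothness and paired queries~\cite{LT}. Under \eqref{mns} alone, the worst-case order cannot be improved in high dimension. Indeed, an oracle may return $\rho\nabla f$ with probability $1/\rho$ and zero otherwise, and the lower bounds for quadratics~\cite{NY,Sha} apply to its informative answers. That argument needs a dimension larger than the number of such answers. It leaves open what happens on a given problem over a longer run.

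Stochastic Newton methods can have local rates free of $\kappa$~\cite{RM,Meng,OB}, but they sample Hessians and use large or growing gradient batches. Online scaling~\cite{ZGYU} uses a function-value oracle as well as gradients. Hessians have also been inferred from noisy gradients by Bayesian regression~\cite{WS,CET}. The closest precedent for our method is the accelerated quasi-Newton method of Jiang and Mokhtari~\cite{JM}, which learns curvature online from exact gradients; see also~\cite{MP}. Under MNS, however, the noise in a gradient difference can be much larger than the difference itself.

We show that curvature can nevertheless be learned from single samples at any noise level, while acceleration is preserved. The results are the following.
\begin{enumerate}
\item Every $f$ has a residual smoothness $\ell\le L-\mu$, defined in Section~\ref{sec:res}. If the initial distance is at most $R$, our method SHANG-LS reaches expected gap $\varepsilon LR^2$ with an expected number of samples of order
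\[
\rho\big(1+\sqrt{\ell/\mu}\big)\log(\kappa/\varepsilon)+\rho d\log\kappa ,
\]
compared with $\rho\sqrt{L/\mu}\log(1/\varepsilon)$ from \eqref{source} (Theorem~\ref{thm:sc}).
\item For $\mu=0$ and expected gap $\varepsilon$, the count $\rho\sqrt{LR^2/\varepsilon}$ becomes $\rho\sqrt{\ell R^2/\varepsilon}+\rho d\log(LR^2/\varepsilon)$ (Theorem~\ref{thm:cvx}).
\item A safeguarded variant, which does not need $\ell$, has almost-sure convergence factor at most $q_0$ on the whole strongly convex class. When $\nabla f$ is differentiable at $\xs$, it attains any prescribed factor above $\theta$ (Theorem~\ref{thm:safe}). The limiting exponent $\log(1/\theta)$ is at least $\sqrt\kappa$ times $\log(1/q_0)$.
\item No method has an almost-sure factor below $\theta$ in all dimensions, even for a known Hessian and bounded noise (Theorem~\ref{thm:low}).
\end{enumerate}

Several ingredients are borrowed. That a \emph{known} quadratic need not count toward the smoothness constant is the principle of composite acceleration~\cite{Nes}. Our query is a model-based proximal step as in~\cite{MS,JM}, and shortening the step after the query point is fixed follows the momentum damping of Carmon et al.~\cite{Car}. The least-squares identity and the log-determinant bound are classical~\cite{LW}, and the weighted projection is that of the online Newton step~\cite{HAK}. The new element is a Lyapunov function in which the noise entering the regression is paid for by the descent of the accelerated iteration. The suffix LS refers to least squares.

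\paragraph{Notation}
Let $\xs$ be a minimizer of $f$, $\fs=f(\xs)$, and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The class of $\mu$-strongly convex, $L$-smooth functions is $\cS_{\mu,L}$, where $0\le\mu<L$. We set
\[
\cK=\{H\in\R^{d\times d}:H=H^\top,\ \mu I\preceq H\preceq LI\},
\qquad \|X\|_S^2=\tr(XSX^\top)\quad(S\succ0).
\]
As in~\cite{YCF}, the constants $\mu,L,\sigma$ are known. In $O(\cdot)$ counts we take $\kappa\ge2$ and $\sigma\ge1$; raising $\sigma$ to $1$ at most doubles $\rho$. We use Ville's inequality: a nonnegative supermartingale with deterministic $M_0$ satisfies $\sup_kM_k\le M_0/\delta$ with probability at least $1-\delta$.

Section~\ref{sec:method} states the methods and their guarantees, and Section~\ref{sec:low} states the lower bound. All proofs are in Section~\ref{sec:proofs}.

\section{Stochastic Hessian-driven Acceleration with Least Squares}\label{sec:method}

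\subsection{Residual smoothness}\label{sec:res}

\begin{definition}
A function $f\in\cS_{\mu,L}$ has \emph{residual smoothness} $\ell\ge0$ if some $H\in\cK$ satisfies
\begin{equation}\label{res}
\|\nabla f(x)-\nabla f(w)-H(x-w)\|^2\le2\ell\,D_f(w,x)\qquad\text{for all }x,w\in\R^d .
\end{equation}
\end{definition}

Suppose that $f(x)=\frac12\langle x,Hx\rangle+\varphi(x)$ with $H\in\cK$ and $\varphi$ convex and $\ell$-smooth. Then \eqref{res} holds, because $\|\nabla\varphi(x)-\nabla\varphi(w)\|^2\le2\ell D_\varphi(w,x)$ and $D_\varphi\le D_f$. Taking $H=\mu I$ shows that \emph{every} $f\in\cS_{\mu,L}$ has residual smoothness $L-\mu$. Quadratics have $\ell=0$. For ridge regression with an extra smooth convex penalty, $\ell$ is at most the smoothness of that penalty, whatever the data matrix. The method is given $\ell$ but not $H$.

\subsection{The SHANG-LS method}

The HNAG flow~\cite{CL} reads
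\[
y'=v-y-\beta\nabla f(y),\qquad v'=\frac\mu\gamma(y-v)-\frac1\gamma\nabla f(y),\qquad\gamma'=\mu-\gamma .
\]
We treat the gradient in the first equation implicitly, through an affine model $x\mapsto m_k+B_k(x-y_k)$. The second equation uses the fresh sample.

The inputs are $y_0\in\R^d$ and positive numbers $u,\lambda,\gamma_0,c$. Set $v_0=y_0$, $m_0=0$, $B_0=\mu I$, $P_0=I/c$, and
\begin{equation}\label{qK}
q=1-\frac1{\rho(1+2u)},\qquad K=\frac{5\rho}{q}.
\end{equation}
At step $k$, put
\[
u_k=\max\big\{u,\sqrt{\lambda/\gamma_k}\big\},\qquad a_k=\frac1{1+u_k},\qquad\bar\alpha_k=\frac1{\rho(1+2u_k)-1}.
\]
The query point, the predicted gradient and the step sizes are
\begin{subequations}\label{pre}
\begin{gather}
s_k=(B_k+\lambda I)^{-1}\big(\lambda a_k(v_k-y_k)-m_k\big),\qquad x_k=y_k+s_k,\qquad\hat g_k=m_k+B_ks_k,\label{query}\\
h_k=\Big(\frac{a_k}{\bar\alpha_k}+K\langle s_k,P_ks_k\rangle\Big)^{-1},\qquad\alpha_k=a_kh_k,\qquad\tau_k=\frac{h_k}{1+\alpha_k}.\label{step}
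\end{gather}
\end{subequations}
All of these are $\cF_k$-measurable. We then draw one sample $g_k$ at $x_k$ and update
\begin{subequations}\label{alg}
\begin{align}
\frac{y_{k+1}-y_k}{\alpha_k}&=v_k-y_{k+1}-\frac{\hat g_k}{a_k\lambda},\label{alg:y}\\
\frac{v_{k+1}-v_k}{\alpha_k}&=\frac\mu{\gamma_k}(x_k-v_{k+1})-\frac{g_k}{\gamma_k},\qquad
\frac{\gamma_{k+1}-\gamma_k}{\alpha_k}=\mu-\gamma_{k+1},\label{alg:v}\\
m_{k+1}&=m_k+\tau_k(g_k-m_k),\label{alg:m}\\
P_{k+1}&=(1+\alpha_k)\big(P_k-h_kP_ks_ks_k^\top P_k\big),\label{alg:P}\\
B_{k+1}&=\operatorname*{arg\,min}_{B\in\cK}\big\|B-B_k-h_k(g_k-\hat g_k)s_k^\top P_k\big\|_{P_{k+1}^{-1}}.\label{alg:B}
\end{align}
\end{subequations}
The last two lines are a projected recursive least-squares step. The quantity $\langle s_k,P_ks_k\rangle$ is large when the model has seen little data in the direction $s_k$, and then \eqref{step} shortens the step. Lemma~\ref{lem:step} shows that $0<\tau_k<1$ and $P_k\succ0$.

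Equations \eqref{query} and \eqref{alg:y} give
\begin{equation}\label{sid}
s_k=a_k(v_k-y_k)-\hat g_k/\lambda,\qquad y_{k+1}=(1-\tau_k)y_k+\tau_kx_k .
\end{equation}
Hence $y_k$ is the mean of the probability measure $\pi_k$ defined by $\pi_0=\delta_{y_0}$ and $\pi_{k+1}=(1-\tau_k)\pi_k+\tau_k\delta_{x_k}$. This measure is needed only for the proofs. Let $e_k=m_k-\int\nabla f\,d\pi_k$. For $H\in\cK$, our Lyapunov function is
\begin{equation}\label{lyap}
\cE_k=\int(f-\fs)\,d\pi_k+\frac{\gamma_k}2\|v_k-\xs\|^2+\frac1{2\lambda}\Big(\frac{\|e_k\|^2}\theta+\|B_k-H\|^2_{P_k^{-1}}\Big).
\end{equation}
By Jensen's inequality it dominates $f(y_k)-\fs+\frac{\gamma_k}2\|v_k-\xs\|^2$. If $\|y_0-\xs\|\le R$ and $c=R^2/d$, then
\begin{equation}\label{E0}
\cE_0\le\Big(\frac{L+\gamma_0}2+\frac{L^2}{\theta\lambda}\Big)R^2 .
\end{equation}
Finally, let $A_k=\prod_{j<k}(1+\alpha_j)$. The method observes $A_k$ and can use it to decide when to stop.

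\subsubsection{SHANG-LS for strongly convex minimization}

\begin{theorem}\label{thm:sc}
Let $\mu>0$ and let $f\in\cS_{\mu,L}$ satisfy \eqref{res}. Choose $c>0$ and $u>0$ with $u^2/(1+u)\ge\sqrt{3\ell/\mu}$, and set $\gamma_0=\mu$ and $\lambda=\mu u^2$. Let
\[
\Xi=1+\frac{40(1+u)\,\cE_0}{u\mu dc},\qquad N_\varepsilon=\min\{k:A_k\ge1/\varepsilon\}.
\]
Then the following hold for all $\varepsilon,\delta\in(0,1)$.
\begin{itemize}
\item[(1)] At the stopping time $N=N_\varepsilon$,
\[
\E\Big[f(y_N)-\fs+\frac\mu2\|v_N-\xs\|^2\Big]\le\varepsilon\,\cE_0,\qquad
\E N\le\frac{\log(1/\varepsilon)}{\log(1/q)}+1+Kd\log\Xi .
\]
\item[(2)] With probability at least $1-2\delta$, simultaneously for all $k\ge0$,
\[
f(y_k)-\fs+\frac\mu2\|v_k-\xs\|^2\le\frac{\cE_0}\delta\Big(1-\frac1{\rho(1+2u)}\Big)^{k-Kd\log(\Xi/\delta)} .
\]
\item[(3)] Fix the deterministic budget $\bar N=\lceil\log(1/\varepsilon)/\log(1/q)+Kd\log(\Xi/\varepsilon)\rceil$. Return $y_{N_\varepsilon}$ if $N_\varepsilon\le\bar N$, and $y_0$ otherwise. The expected gap of this output is at most $2\varepsilon\cE_0$.
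\end{itemize}
\end{theorem}

\begin{proof}[Proof outline]
Apart from noise and a Bregman term, the first two parts of \eqref{lyap} contribute $-\frac{h_k}\lambda\langle\nabla f(x_k),\hat g_k\rangle$. This has no sign when the model is poor. The least-squares step contributes $-\frac{h_k}{2\lambda}\|\nabla f(x_k)-\hat g_k\|^2$. Their sum is $-\frac{h_k}{2\lambda}(\|\nabla f(x_k)\|^2+\|\hat g_k\|^2)$ for every model, and it absorbs all the noise terms. The Bregman term absorbs the nonlinear part of $\nabla f$ by \eqref{res}. Thus $A_k\cE_k$ is a supermartingale. Each shortened step increases $\det(A_kP_k^{-1})$, which bounds the total shortening. The full proof is in Section~\ref{pf:sc}.
\end{proof}

So $1+2u$ takes the place of $\sqrt\kappa$ in \eqref{source}. The choice $u=1+\sqrt{3\ell/\mu}$ is always admissible. With $c=R^2/d$, part~(1) and \eqref{E0} show that expected gap $\varepsilon LR^2$, for $\varepsilon\le1/2$, costs
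\[
O\Big(\rho u\log\frac{1+\kappa/u^2}{\varepsilon}+\rho d\log\kappa\Big)
\]
samples on average. For $\ell\le L-\mu$, the first term is never of larger order than $\rho\sqrt\kappa\log(1/\varepsilon)$.

At one extreme, $H=\mu I$ and $\ell=L-\mu$. Then $\cE_0$ does not depend on $c$, and $d\log\Xi\to0$ as $c\to\infty$. This recovers the dimension-free complexity of SHANG++ up to an absolute constant. At the other extreme, $f$ is an unknown quadratic. Then every $u>0$ is admissible, and $q$ is as close to $\theta$ as desired.

The condition \eqref{res} is needed only where the method queries.

\begin{corollary}\label{cor}
Let $\mu>0$ and $f\in\cS_{\mu,L}\cap C^2$. Put $H=\nabla^2f(\xs)$, and suppose that $\|\nabla^2f(x)-H\|\le\mu/4$ whenever $\|x-\xs\|\le r$. If $\|y_0-\xs\|^2\le R^2:=\theta\delta r^2/(100\kappa^3)$, then Theorem~\ref{thm:sc}(2) holds with $u=1$, $\lambda=\gamma_0=\mu$ and $c=R^2/d$.

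Consequently, from a point within distance $R_0\ge r$ of $\xs$, SHANG++ followed by SHANG-LS reaches gap $\varepsilon LR_0^2$ with probability at least $1-3\delta$ using
\[
O\Big(\rho\sqrt\kappa\log\frac{\kappa R_0}{r\delta}+\rho d\log\frac\kappa\delta+\rho\log\frac1\varepsilon\Big)
\]
samples.
\end{corollary}

For an $L_2$-Lipschitz Hessian one may take $r=\mu/(4L_2)$. The coefficient of $\log(1/\varepsilon)$ involves neither $\kappa$ nor $d$.

\subsubsection{SHANG-LS for convex minimization}

\begin{theorem}\label{thm:cvx}
Let $f\in\cS_{0,L}$ satisfy \eqref{res} with $\ell>0$, and let $\|y_0-\xs\|\le R$. Set $u=1$, $\lambda=12\ell$, $\gamma_0=\lambda+L+2L^2/(\theta\lambda)$ and $c=R^2/d$. For $n\ge1$, let $N=\min\{k:\gamma_k\le\lambda/n^2\}$. Then
\[
\E[f(y_N)-\fs]\le\frac{12\,\ell R^2}{n^2},\qquad
\E N\le6\rho n+11\rho d\log\frac{20n^2\gamma_0}\lambda .
\]
\end{theorem}

For $\varepsilon\le LR^2/2$ we may enlarge $\ell$ so that $\varepsilon/R^2\le\ell\le L$. Taking $n=\sqrt{12\ell R^2/\varepsilon}$ then gives the count stated in the introduction.

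\subsection{Safeguarded SHANG-LS}

We now remove the need to know $\ell$, $r$ or $R$. Let $\mu>0$, fix a target $\bar q\in(\theta,q_0)$, and choose $u>0$ so that $q<\bar q$ in \eqref{qK}. Start from any $z_1$. Epoch $j=1,2,\dots$ has three steps.
\begin{enumerate}
\item Let $G_j$ be the norm of the mean of $j^2$ samples at $z_j$.
\item Run $j^3$ steps of SHANG-LS from $y_0=z_j$ with $\gamma_0=\mu$, $\lambda=\mu u^2$ and $c=G_j^2$ (use $c=1$ if $G_j=0$). Put $z_j'=y_{j^3}$. Let $G_j'$ be the norm of the mean of $j^2$ samples at $z_j'$.
\item If $(G_j')^2\le\bar q^{\,j^3}G_j^2$, accept and set $z_{j+1}=z_j'$. Otherwise run $n_j=\lceil j^{7/2}\rceil$ steps of SHANG++ from $z_j$, and let $z_{j+1}$ be its last $v$-iterate.
\end{enumerate}
Let $\hat x_k$ be the latest $z_j$ available after $k$ samples in total.

\begin{theorem}\label{thm:safe}
Let $f\in\cS_{\mu,L}$ with $\mu>0$.
\begin{itemize}
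\item[(1)] Almost surely, $\limsup_k(f(\hat x_k)-\fs)^{1/k}\le q_0$.
\item[(2)] If $\nabla f$ is differentiable at $\xs$, then almost surely $\limsup_k(f(\hat x_k)-\fs)^{1/k}\le\bar q$.
\end{itemize}
\end{theorem}

The hypothesis in (2) is generic. For any $f\in\cS_{\mu,L}$, Rademacher's theorem shows that $\nabla f$ is differentiable outside a null set $Z$. Its Lipschitz image $\nabla f(Z)$ is also null. Hence $f-\langle b,\cdot\rangle$ satisfies the hypothesis for almost every $b\in\R^d$.

\section{Optimality of the Limiting Factor}\label{sec:low}

Consider any algorithm, possibly randomized, whose query $x_k$ and output $\hat x_k$ are measurable functions of $g_0,\dots,g_{k-1}$ and an independent seed.

\begin{theorem}\label{thm:low}
Let $f(x)=\frac\mu2\|x-\xs\|^2$ with $\mu>0$ and $\xs$ uniform in the unit ball of $\R^d$. There is an oracle satisfying \eqref{mns}, and even $\|g_k-\nabla f(x_k)\|\le\sigma\|\nabla f(x_k)\|$, for which every algorithm has, almost surely,
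\[
\liminf_{k\to\infty}\big(f(\hat x_k)-\fs\big)^{1/k}\ge\theta_d:=\big(\theta e^{-7/\sqrt d}\big)^{1/(1-d^{-1/2}\log2)} .
\]
\end{theorem}

Since $\theta_d\to\theta$, Theorems~\ref{thm:safe} and~\ref{thm:low} together determine the best rate. For functions in $\cS_{\mu,L}$ that are twice differentiable at the minimizer, the infimum of the almost-sure factors attainable in every dimension is exactly $\sigma^2/(1+\sigma^2)$. This holds for all $0<\mu<L$.

\section{Convergence Analysis}\label{sec:proofs}

We use the following quantities:
\begin{gather*}
\chi_k=h_k\langle s_k,P_ks_k\rangle,\qquad\zeta_k=\frac{\chi_k}{1-\chi_k},\qquad\Lambda_k=\sum_{j<k}\chi_j,\qquad M_k=A_k\cE_k,\\
\Delta_k=\nabla f(x_k)-\int\nabla f\,d\pi_k-Hs_k,\qquad\bar D_k=\int D_f(w,x_k)\,d\pi_k(w).
\end{gather*}
Within a single step we omit the index $k$, except on $u_k$, and mark the index $k+1$ by a superscript $+$.

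\subsection{Proof of Theorem~\ref{thm:sc}}\label{pf:sc}

The first three lemmas hold for all $\mu\ge0$, all positive inputs and all $H\in\cK$. They do not use \eqref{res}.

\begin{lemma}\label{lem:step}
At every step,
\begin{equation}\label{stepineq}
\rho\,(\tau+\alpha au_k^2+\zeta)\le1,\qquad0\le\zeta\le\tfrac14,\qquad\log(1+\alpha)\ge(1-K\chi)\log(1+\bar\alpha)\ge0 .
\end{equation}
Moreover $P^+\succ0$, and
\begin{equation}\label{SM}
(1+\alpha)(P^+)^{-1}=P^{-1}+h(1+\zeta)ss^\top .
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $P\succ0$. By \eqref{step}, $\alpha=\bar\alpha(1-K\chi)\in(0,\bar\alpha]$. The last claim in \eqref{stepineq} follows from concavity of the logarithm.

Put $\tilde\alpha=\alpha/(1+\alpha)$. Then $\tau=(1+u_k)\tilde\alpha$ and $\tilde\alpha\le1/(\rho(1+2u_k))\le a$. Hence $\alpha\le\tilde\alpha/(1-a)$, which gives $\alpha au_k^2\le u_k\tilde\alpha$. Therefore
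\[
0<\rho(\tau+\alpha au_k^2)\le\rho(1+2u_k)\tilde\alpha=\frac{(1+\bar\alpha)\alpha}{\bar\alpha(1+\alpha)}=1-\frac{K\chi}{1+\alpha}\le1-5\rho\chi ,
\]
where the last step uses $1+\alpha\le1+\bar\alpha\le1/q$. So $\chi<1/5$ and $\zeta\le\frac54\chi$. The first two claims follow. Finally, $\chi<1$ gives $P^+\succ0$, and \eqref{SM} is the Sherman--Morrison formula.
\end{proof}

\begin{lemma}\label{lem:one}
For $f\in\cS_{\mu,L}$,
\begin{equation}\label{one}
(1+\alpha)\,\E_k\cE^+\le\cE-h\Big[(1-a)\bar D+\frac{\|\hat g\|^2}{2\lambda}-\frac{45\,\|\Delta\|^2}{32\lambda(1-a)}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Write $G=\nabla f(x)$, $\xi=g-G$ and $V=\E_k\|\xi\|^2\le\sigma^2\|G\|^2$. We treat the four parts of \eqref{lyap} in turn.

\emph{Function values.} Let $F=\int(f-\fs)\,d\pi$. Since $(1+\alpha)\tau=h$ and $\alpha=ah$,
\[
(1+\alpha)F^+-F=h\Big[(1-a)\Big(f(x)-\int f\,d\pi\Big)+a\big(f(x)-\fs\big)\Big].
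\]
The mean of $\pi$ is $y$, so $f(x)-\int f\,d\pi=\langle G,x-y\rangle-\bar D$. Strong convexity then yields
\begin{equation}\label{p1}
(1+\alpha)F^+-F\le h(1-a)\big(\langle G,x-y\rangle-\bar D\big)+\alpha\langle G,x-\xs\rangle-\frac{\alpha\mu}2\|x-\xs\|^2 .
\end{equation}

\emph{The variable $v$.} By \eqref{alg:v}, $v^+$ minimizes
\[
\Psi(w)=\frac\gamma2\|w-v\|^2+\alpha\langle g,w-v\rangle+\frac{\alpha\mu}2\|w-x\|^2 .
\]
This quadratic has Hessian $(1+\alpha)\gamma^+I$ and is bounded below by $-\alpha^2\|g\|^2/(2\gamma)$. Thus
\[
(1+\alpha)\frac{\gamma^+}2\|v^+-\xs\|^2=\Psi(\xs)-\Psi(v^+)\le\Psi(\xs)+\frac{\alpha^2}{2\gamma}\|g\|^2 .
\]
Take $\E_k$ and add \eqref{p1}. By \eqref{sid}, $(1-a)(x-y)+a(x-v)=-\hat g/\lambda$. Also $\E_k\|g\|^2\le\rho\|G\|^2$ and $\lambda/\gamma\le u_k^2$. With $U=F+\frac\gamma2\|v-\xs\|^2$ we obtain
\begin{equation}\label{p2}
(1+\alpha)\E_kU^+-U\le-h(1-a)\bar D+\frac h{2\lambda}\Big[-2\langle G,\hat g\rangle+\rho\alpha au_k^2\|G\|^2\Big].
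\end{equation}

\emph{The averaged noise.} By \eqref{alg:m}, $e^+=(1-\tau)e+\tau\xi$. Since $(1+\alpha)(1-\tau)^2=1-h(2-a-\tau)$,
\begin{equation}\label{p3}
(1+\alpha)\E_k\|e^+\|^2-\|e\|^2=h\big[-(2-a-\tau)\|e\|^2+\tau V\big].
\end{equation}

\emph{The matrix error.} Put $X=B-H$ and $\iota=g-\hat g$. The projection \eqref{alg:B} does not increase the distance to $H\in\cK$. By \eqref{SM} and $1+\zeta=1/(1-\chi)$,
\begin{align*}
(1+\alpha)\|B^+-H\|^2_{(P^+)^{-1}}
&\le\|X+h\iota s^\top P\|^2_{P^{-1}}+h(1+\zeta)\|Xs+\chi\iota\|^2\\
&=\|X\|^2_{P^{-1}}+2h\langle\iota,Xs\rangle+h\chi\|\iota\|^2+h(1+\zeta)\|Xs+\chi\iota\|^2\\
&=\|X\|^2_{P^{-1}}+h(1+\zeta)\|Xs+\iota\|^2-h\|\iota\|^2 .
\end{align*}
Here $Xs+\iota=g-m-Hs=\Delta-e+\xi$ and $\iota=G-\hat g+\xi$. Unbiasedness gives
\begin{equation}\label{p4}
(1+\alpha)\E_k\|B^+-H\|^2_{(P^+)^{-1}}-\|X\|^2_{P^{-1}}\le h\big[(1+\zeta)\|\Delta-e\|^2-\|G-\hat g\|^2+\zeta V\big].
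\end{equation}

\emph{Summation.} Add \eqref{p2}, \eqref{p3} and \eqref{p4} with weights $1$, $1/(2\lambda\theta)$ and $1/(2\lambda)$. Use $2\langle G,\hat g\rangle+\|G-\hat g\|^2=\|G\|^2+\|\hat g\|^2$ and $\sigma^2/\theta=\rho$. This gives
\[
(1+\alpha)\E_k\cE^+-\cE\le-h(1-a)\bar D-\frac h{2\lambda}\|\hat g\|^2+\frac h{2\lambda}(T_1+T_2),
\]
where
\[
T_1=\big(\rho\tau+\rho\alpha au_k^2+\sigma^2\zeta-1\big)\|G\|^2,\qquad
T_2=(1+\zeta)\|\Delta-e\|^2-\frac{2-a-\tau}\theta\|e\|^2 .
\]
By \eqref{stepineq}, $T_1\le0$. The same inequality gives $1-\tau\ge\theta+\zeta\ge\theta(1+\zeta)$, so $(2-a-\tau)/\theta\ge(1+\zeta)+(1-a)$. Using $\zeta\le1/4$,
\begin{align*}
T_2&\le(1+\zeta)\|\Delta\|^2-2(1+\zeta)\langle\Delta,e\rangle-(1-a)\|e\|^2\\
&\le\Big(1+\zeta+\frac{(1+\zeta)^2}{1-a}\Big)\|\Delta\|^2\le\frac{45\,\|\Delta\|^2}{16(1-a)}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:det}
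On every sample path and for every $k$,
\begin{equation}\label{det}
\exp(\Lambda_k/d)\le1+\frac5{4dc}\sum_{j<k}A_jh_j\|s_j\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_k=A_kP_k^{-1}$, so that $Q_0=cI$. By \eqref{SM}, $Q_{k+1}=Q_k+A_kh_k(1+\zeta_k)s_ks_k^\top$. Hence $\det Q_{k+1}=\det Q_k/(1-\chi_k)\ge\exp(\chi_k)\det Q_k$. The arithmetic--geometric mean inequality gives $c\exp(\Lambda_k/d)\le\tr Q_k/d$. Now use $1+\zeta_j\le5/4$.
\end{proof}

Suppose that \eqref{res} holds and that $3\ell\le\lambda(1-a_k)^2$. Jensen's inequality gives
\[
\|\Delta_k\|^2\le\int\|\nabla f(x_k)-\nabla f(w)-H(x_k-w)\|^2\,d\pi_k(w)\le2\ell\bar D_k .
\]
The fraction containing $\|\Delta_k\|^2$ in \eqref{one} is then at most $\frac{15}{16}(1-a_k)\bar D_k$. Multiplying \eqref{one} by $A_k$ yields
\begin{equation}\label{super}
\E_kM_{k+1}\le M_k-A_kh_k\Big[\frac{1-a_k}{16}\bar D_k+\frac{\|\hat g_k\|^2}{2\lambda}\Big].
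\end{equation}
Thus $M_k$ is a nonnegative supermartingale with $M_0=\cE_0$. The sum over $k$ of the subtracted terms has expectation at most $\cE_0$.

In the setting of Theorem~\ref{thm:sc}, $\gamma_k=\mu$, $u_k=u$, and $\lambda(1-a_k)^2=\mu u^4/(1+u)^2\ge3\ell$. So \eqref{super} applies. Strong convexity and Jensen's inequality give $\bar D_k\ge\frac\mu2\|s_k\|^2$, and therefore
\[
\E\sum_{k\ge0}A_kh_k\|s_k\|^2\le\frac{32(1+u)}{u\mu}\,\cE_0 .
\]
By Lemma~\ref{lem:det}, $\E\exp(\Lambda_\infty/d)\le\Xi$. The inequalities of Jensen and Markov now give
\begin{equation}\label{Lam}
\E\Lambda_\infty\le d\log\Xi,\qquad\mathbb P\big(\Lambda_\infty>d\log(\Xi/\delta)\big)\le\delta .
\end{equation}
Since $1+\bar\alpha_k=1/q$, the last claim in \eqref{stepineq} gives
\begin{equation}\label{Agrow}
1/A_k\le q^{\,k-K\Lambda_k}.
\end{equation}

It follows that $N_\varepsilon\le\log(1/\varepsilon)/\log(1/q)+1+K\Lambda_\infty$, which bounds $\E N_\varepsilon$ and shows that $N_\varepsilon$ is finite almost surely. Optional stopping gives $\E\cE_{N_\varepsilon}\le\varepsilon\E M_{N_\varepsilon}\le\varepsilon\cE_0$. This proves (1). Part (2) follows from $\cE_k=M_k/A_k$, Ville's inequality, \eqref{Lam} and \eqref{Agrow}. For (3), \eqref{Lam} and \eqref{Agrow} give $\mathbb P(N_\varepsilon>\bar N)\le\varepsilon$, and the gap on that event is $f(y_0)-\fs\le\cE_0$. \qed

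\subsection{Proof of Theorem~\ref{thm:cvx}}

Here $a_k\le1/2$, $\alpha_k\le1/2$ and $K\le\frac{15}2\rho$. In particular $\lambda(1-a_k)^2\ge3\ell$, so \eqref{super} holds. Also $\gamma_k=\gamma_0/A_k$, and $\cE_0\le\gamma_0R^2$ by \eqref{E0}. Put $\bar A=n^2\gamma_0/\lambda>1$. Then $N$ is the first index with $A_N\ge\bar A$, and $A_k\le\frac32\bar A$ for $k\le N$.

We first bound $\Lambda_N$. Let $z=v-\hat g/(a\lambda)=y+s/a$. By \eqref{alg:y}, $(1+\alpha)y^+=y+\alpha z$, so
\[
(1+\alpha)\|y^+-\xs\|^2=\|y-\xs\|^2+\alpha\|z-\xs\|^2-\frac h{a(1+\alpha)}\|s\|^2 .
\]
Multiply by $A_k$ and sum over $k<N$. For these indices $a_k(1+\alpha_k)\le1$ and $1/a_k\le2n$. Moreover $\|v_k-\xs\|^2\le2M_k/\gamma_0$. Hence
\begin{equation}\label{ssum}
\sum_{k<N}A_kh_k\|s_k\|^2\le R^2+\frac4{\gamma_0}\sum_{k<N}(A_{k+1}-A_k)M_k+\frac{4n}{\lambda^2}\sum_{k<N}A_kh_k\|\hat g_k\|^2 .
\end{equation}
By \eqref{super}, the last sum has expectation at most $2\lambda\cE_0$. Since $A_{k+1}$ is $\cF_k$-measurable, the process
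\[
\big(\tfrac32\bar A-A_k\big)M_k+\sum_{j<k}(A_{j+1}-A_j)M_j ,
\]
stopped at $N$, is a nonnegative supermartingale. So the first sum on the right of \eqref{ssum} has expectation at most $\frac32\bar A\cE_0$. The right side of \eqref{ssum} therefore has expectation at most $(1+6\bar A+8\bar A)R^2\le15\bar AR^2$. Lemma~\ref{lem:det} and Jensen's inequality give $\E\Lambda_N\le d\log(20\bar A)$.

Next put $w_k=\sqrt{\lambda/\gamma_k}$ and $\psi_k=w_k+\log w_k$. Then $w_{k+1}=w_k\sqrt{1+\alpha_k}$ and $1+2u_k\le3(1+w_k)$. By \eqref{stepineq} and $\log(1+\bar\alpha_k)\ge1/(\rho(1+2u_k))$,
\[
\psi_{k+1}-\psi_k\ge\frac{1+w_k}2\log(1+\alpha_k)\ge\frac{1-K\chi_k}{6\rho}.
\]
For $k<N$ we have $\psi_k-\psi_0\le n+\frac12\log\bar A$. Thus $N$ is finite almost surely, and
\[
N\le1+6\rho n+3\rho\log\bar A+K\Lambda_N .
\]
Taking expectations gives the bound on $\E N$. Finally, $\E\cE_N\le\cE_0/\bar A\le\lambda R^2/n^2$ by optional stopping. \qed

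\subsection{Proof of Corollary~\ref{cor} and Theorem~\ref{thm:safe}}

In this subsection $\gamma_k=\mu>0$ and $u_k=u$. Note that $x_0=y_0$, so $\pi_k$ is supported on $\{x_0,\dots,x_k\}$. The pathwise bound \eqref{Agrow} holds without \eqref{res}.

\begin{lemma}\label{lem:loc}
Both $\|s_k\|^2$ and $\|x_k-\xs\|^2$ are at most $50\kappa\,\cE_k/\mu$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{2\cE/\mu}$. Both $y$ and $v$ lie within distance $t$ of $\xs$. From $\|\nabla f\|^2\le2L(f-\fs)$ and \eqref{lyap},
\[
\|m\|\le\Big\|\int\nabla f\,d\pi\Big\|+\|e\|\le t\sqrt{L\mu}+t\sqrt{\lambda\mu}.
\]
Since $B\succeq\mu I$, \eqref{query} gives $\|s\|\le\|v-y\|+\|m\|/(\mu+\lambda)\le(3+\sqrt\kappa)t$. Hence $\|x-\xs\|\le(4+\sqrt\kappa)t\le5\sqrt\kappa\,t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $x,w$ within distance $r$ of $\xs$, the left side of \eqref{res} is at most $\frac{\mu^2}{16}\|x-w\|^2\le\frac\mu8D_f(w,x)$. So \eqref{res} holds on this ball with $\ell=\mu/16$, for which $u=1$ is admissible.

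Let $T=\min\{k:\|x_k-\xs\|>r\}$. Then \eqref{super} holds on the event $\{k<T\}\in\cF_k$. Apply the proof of Theorem~\ref{thm:sc} to the process stopped at $T$. With probability at least $1-2\delta$, we have $\sup_kM_{k\wedge T}\le\cE_0/\delta$ and $\Lambda_T\le d\log(\Xi/\delta)$. By \eqref{E0}, $\cE_0\le2\kappa LR^2/\theta$. On this event Lemma~\ref{lem:loc} therefore gives $\|x_{k\wedge T}-\xs\|^2\le100\kappa^3R^2/(\theta\delta)=r^2$ for all $k$. So $T=\infty$, and the first claim follows from \eqref{Agrow}.

By \eqref{source} and Markov's inequality, $\lceil\rho\sqrt\kappa\log(2\kappa R_0^2/(\delta R^2))\rceil$ steps of SHANG++ reach distance $R$ with probability at least $1-\delta$. Since $\cE_0/\delta\le LR_0^2$ and $\Xi=O(\kappa^2/\theta)$, the stated count follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Let $\Phi_j=\|\nabla f(z_j)\|^2$, so that $f(z_j)-\fs\le\Phi_j/(2\mu)$. If some $\Phi_j$ vanishes, all later samples vanish almost surely and the method stays at $\xs$. We therefore consider paths with $\Phi_j>0$ for all $j$.

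(1) The sample errors are martingale differences. By Chebyshev's inequality, each of $G_j$ and $G_j'$ estimates the corresponding gradient norm with relative error at most $1/2$, except with probability $4\sigma^2/j^2$. By \eqref{source} and Markov's inequality, a SHANG++ run in epoch $j$ gives $\Phi_{j+1}\le2\kappa^3j^2q_0^{n_j}\Phi_j$, except with probability $j^{-2}$. By the Borel--Cantelli lemma, almost surely none of these exceptions occurs for large $j$. For such $j$,
\begin{equation}\label{epoch}
\Phi_{j+1}\le9\bar q^{\,j^3}\Phi_j\ \text{ after acceptance},\qquad
\Phi_{j+1}\le2\kappa^3j^2q_0^{n_j}\Phi_j\ \text{ otherwise}.
\end{equation}
The epoch uses $(1+o(1))j^3$ samples in the first case and $(1+o(1))n_j$ in the second. Either cost is negligible compared with the $\Omega(j^4)$ samples used before it. Since $\bar q<q_0$, summing logarithms in \eqref{epoch} proves (1). It also shows that $\Phi_j\le2^{-j}$ for large $j$.

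(2) By \eqref{epoch}, it suffices to show that almost surely all late epochs are accepted. Condition on the history before step~2 of epoch $j$, and suppose that $0<\Phi_j\le2^{-j}$ and $\Phi_j/4\le G_j^2\le9\Phi_j/4$. We claim that, for $j$ beyond a deterministic threshold,
\begin{equation}\label{claim}
\|\nabla f(z_j')\|^2\le\tfrac19\bar q^{\,j^3}\Phi_j
\end{equation}
with conditional probability at least $1-j^{-2}$. When $G_j'$ is accurate, \eqref{claim} forces acceptance. So the claim and the Borel--Cantelli lemma finish the proof.

Below, $C$ denotes constants depending only on $d,\mu,L,\sigma,u$. The derivative $H$ of $\nabla f$ at $\xs$ is symmetric by Young's theorem, and it lies in $\cK$. With this $H$ we have $\cE_0\le C\Phi_j$, and hence $\cE_0\le Cc$. Given $\eta>0$, choose $r>0$ so that $\omega(x)=\nabla f(x)-H(x-\xs)$ satisfies $\|\omega(x)\|^2\le\eta\|x-\xs\|^2$ for $\|x-\xs\|\le r$. Let $T=\min\{k:\|x_k-\xs\|>r\}$. For $k<T$, Lemma~\ref{lem:loc} and strong convexity give
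\[
\|\Delta_k\|^2=\Big\|\omega(x_k)-\int\omega\,d\pi_k\Big\|^2\le2\eta\Big(\|x_k-\xs\|^2+\int\|w-\xs\|^2d\pi_k(w)\Big)\le C\eta\,\cE_k .
\]
Since $h_k\le C$, Lemma~\ref{lem:one} yields $\E_kM_{k+1}\le bM_k$ on $\{k<T\}$, where $b=1+C\eta$. Put $p=Kd\log(1/q)$. Fix $\eta$ so small that $q_1:=qb^{1+p}<\bar q$.

By Ville's inequality, with probability at least $1-j^{-2}$ we have $M_k\le j^2b^k\cE_0$ for all $k\le T\wedge j^3$. On this event and for these $k$, Lemmas~\ref{lem:det} and~\ref{lem:loc} give
\[
\exp(\Lambda_k/d)\le1+\frac Cc\sum_{i<k}M_i\le Cj^5b^k .
\]
By \eqref{Agrow},
\[
\cE_k=M_k/A_k\le j^2b^k\cE_0\,q^k(Cj^5b^k)^p\le Cj^{2+5p}q_1^k\,\Phi_j .
\]
As $\Phi_j\le2^{-j}$, Lemma~\ref{lem:loc} shows that, for large $j$, $\|x_k-\xs\|\le r$ for all $k\le T\wedge j^3$. Hence $T>j^3$. Then
\[
\|\nabla f(z_j')\|^2\le2L\cE_{j^3}\le Cj^{2+5p}q_1^{j^3}\Phi_j ,
\]
which implies \eqref{claim} for large $j$.
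\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

The proof is a volume comparison in the manner of Shannon's sphere-packing argument~\cite{Shan}. The noise scale is rounded so that it carries little information.

By scaling and conditioning on the seed, we may assume that $\mu=1$ and that the algorithm is deterministic. Put $\nu=d^{-1/2}$ and $x_{-1}=0$. For $k\ge-1$ define
\[
J_k=\max_{-1\le i\le k}\Big\lceil\frac1\nu\log\frac1{\|x_i-\xs\|}\Big\rceil\ge0,\qquad t_k=e^{-\nu J_k}.
\]
If $J_k=\infty$, the oracle returns the exact gradient. Otherwise let $i(k)$ be the first index $i$ with $J_i=J_k$, and put $r_k=x_{i(k)}-\xs$. Then $t_k\le\|x_k-\xs\|$ and $\|r_k\|\le e^\nu t_k$. The oracle returns $g_k=x_k-\xs+\xi_k$, where $\xi_k$ is uniform on
\[
\big\{\xi:\ \|\xi\|\le\sigma t_k,\ |\langle\xi,r_k\rangle|\le\sqrt2\,\nu\sigma t_k\|r_k\|\big\}.
\]
This set is symmetric, so the oracle is unbiased for every $\xs$ and obeys the stated bound. For the uniform law on the ball of radius $\sigma t_k$, each coordinate has variance $\sigma^2t_k^2/(d+2)$. By Chebyshev's inequality, the set therefore fills at least half of that ball. Moreover,
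\[
\|g_k-(x_k-x_{i(k)})\|^2=\|r_k+\xi_k\|^2\le e^{2\nu}t_k^2\big(\rho+2\sqrt2\,\nu\sigma\big)\le\rho e^{4\nu}t_k^2 .
\]
So the conditional density of $g_k$ is at most $W=2(e^{4\nu}/\theta)^{d/2}$ times the uniform density on the ball with center $x_k-x_{i(k)}$ and radius $\sqrt\rho\,e^{2\nu}t_k$. This ball is determined by $g_0,\dots,g_{k-1}$ and $J_{-1},\dots,J_k$.

Fix finite values of $J_{-1},\dots,J_{k-1}$. On the event that they occur, the density of $(g_0,\dots,g_{k-1})$ given $\xs$ is thus at most $W^k$ times a probability density that does not depend on $\xs$. Integrating over $\xs$ first shows that, for every $t>0$,
\begin{equation}\label{vol}
\mathbb P\big(\text{these values occur and }\min\{\|x_k-\xs\|,\|\hat x_k-\xs\|\}\le t\big)\le2W^kt^d .
\end{equation}

Let $\beta=\frac12\log(1/\theta_d)$ and $b>0$. Let $F_k$ be the event that $\|\xs\|>e^{-b}$ and that $k\ge0$ is the first index with $\min\{\|x_k-\xs\|,\|\hat x_k-\xs\|\}\le e^{-\beta k-b}$. On $F_k$,
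\[
0\le J_{-1}\le\dots\le J_{k-1}\le n:=\lceil(\beta k+b)/\nu\rceil .
\]
There are at most $2^{n+k+1}$ such sequences. With $D=d(1-\nu\log2)>0$, \eqref{vol} gives
\[
\mathbb P(F_k)\le8\,(2W)^ke^{-(\beta k+b)D}.
\]
By the definition of $\theta_d$,
\[
\beta D=\frac d2\Big(\log\frac1\theta+7\nu\Big)>\frac d2\Big(\log\frac1\theta+4\nu\Big)+\log4=\log(2W),
\]
because $\frac32\sqrt d>\log4$. Hence $\mathbb P(\|\xs\|\le e^{-b})+\sum_k\mathbb P(F_k)\to0$ as $b\to\infty$. Almost surely, then, there is a $b$ with $\|\hat x_k-\xs\|>e^{-\beta k-b}$ for all $k$. Since $e^{-2\beta}=\theta_d$, the theorem follows. \qed

\section{Conclusion}

Under multiplicative noise, the samples that drive an accelerated method also suffice to learn the quadratic part of the objective. After an additive cost nearly linear in $d$, the rate depends on the residual smoothness instead of $L$. For objectives that are twice differentiable at the minimizer, the SHANG++ factor $1-1/(\rho\sqrt\kappa)$ improves almost surely to any factor above $1-1/\rho$, and this limit is optimal among dimension-free factors.

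The gains are in the number of gradient samples. Each step stores $O(d^2)$ numbers, solves a linear system and projects onto $\cK$, and we have not tested the method numerically. The bound of SHANG++ remains the better one when $\ell$ is close to $L$ or the run is short compared with $\rho d$. With a deterministic budget, our bound in expectation has an extra term of order $\rho d\log(1/\varepsilon)$, and we have not determined the optimal factor in that setting.

\end{document}
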